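\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Linear-Rate Explicit Model Identification\\ for a Doubly Stochastic Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe screening lets a solver for sparse learning delete inactive features while it runs. Bao, Gu and Huang combined it with a variance-reduced block coordinate method and called the result ADSGD. Their main theorem states that ADSGD deletes each inactive block, with high probability, after logarithmically many outer iterations. We give a short, self-contained proof of this theorem and of the linear convergence on which it rests, with better constants. The proof has three lemmas. The first observes that the Gap Safe ball contains the residual of every point that is at least as good as the current one, so screening is both safe and a descent step. The second is a potential inequality for one inner step. The third shows directly that an inactive block can survive the test only when the objective error is large. No duality theorem, modified regularizer or earlier convergence lemma is needed.
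\end{abstract}

\section{Introduction}

Sparse models such as the Lasso \cite{tibshirani}, the group Lasso \cite{yuanlin} and sparse logistic regression are fitted by solving
\begin{equation}\label{eq:primal}
\min_{x\in\R^d}\ \PP(x):=\F(x)+\lambda\Omega(x),\qquad
\F(x)=\frac1n\sum_{i=1}^n f_i(a_i^\top x),\quad
\Omega(x)=\sum_{j=1}^q\Omega_j(x_{\G_j}).
\end{equation}
Here $a_i^\top$ is the $i$-th row of $A\in\R^{n\times d}$, the blocks $\G_1,\dots,\G_q$ partition the coordinates, each $\Omega_j$ is a norm, and $\lambda>0$.

When $n$ is large, variance-reduced methods \cite{johnson,xiao} converge linearly while reading few samples per step. When $d$ is large, randomized coordinate methods \cite{nesterov,luxiao} update one block per step. The doubly stochastic methods of \cite{zhao,wang} do both.

Further savings come from finding the zero blocks of the solution. Proximal methods find them implicitly \cite{liang}, without a certificate. Gap Safe screening \cite{fercoq,ndiaye17} finds them explicitly, so they can be deleted. Ndiaye, Fercoq and Salmon \cite{ndiaye20} bounded the time this takes in terms of the rate of the solver, by adapting a duality gap lemma of D\"unner et al.\ \cite{dunner}. Gap-based identification bounds for other algorithms appear in \cite{sun,saoud}. Bao, Gu and Huang \cite{bao} added screening to the method of \cite{zhao}. For the resulting algorithm, ADSGD, they state linear convergence \cite[Theorem 1]{bao} and deduce their main result, a linear rate of explicit model identification \cite[Theorem 2]{bao}.

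Their proof is the only one we know. It quotes the safety of the test and two lemmas from \cite{xiao,zhao}, and it uses three further lemmas, one of them a version of the gap lemma of \cite{dunner,ndiaye20}. This paper proves both theorems from first principles with three short lemmas. Table~\ref{tab:compare} compares the two routes.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{Proof in \cite{bao}} & \textbf{This paper}\\
\midrule
Screening is safe & Gap Safe duality theory (quoted) & Lemma~\ref{lem:screen}\\
Screening does not increase $\PP$ & Inferred from safety (see Remark~\ref{rem:descent}) & Lemma~\ref{lem:screen}\\
The inner loop contracts & Four lemmas (two quoted) & Lemma~\ref{lem:step}, summed\\
Small error forces deletion & Bounded support, gap lemma, dual distance & Lemma~\ref{lem:survive}\\
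\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Contributions.}
\begin{itemize}
\item One observation about sublevel sets shows that Gap Safe screening is safe and never increases the objective. We have not found a proof of the second fact in the literature.
\item We obtain linear convergence for a wider range of step sizes and with a smaller contraction factor. For the parameters of \cite{bao}, the factor is below $1/2$ instead of $2/3$.
\item We prove the identification bound of \cite{bao} by estimating the test itself, at the rescaled dual point that the algorithm computes.
\end{itemize}

\section{Preliminary}

\subsection{Notations and Background}

The norm $\|\cdot\|$ is Euclidean and $\sigma_A=\max_{\|u\|\le1}\|Au\|$. We write $A_j$ for the columns of $A$ in $\G_j$ and $\Omega_j^D$ for the dual norm of $\Omega_j$, and we put
\[
\omega_j:=\Omega_j^D(A_j)=\max_{\|\zeta\|\le1}\Omega_j^D(A_j^\top\zeta)=\max_{\Omega_j(u)\le1}\|A_ju\|.
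\]
A vector is \emph{supported on} $\B\subseteq\{1,\dots,q\}$ if its other blocks vanish. Let $F_i(x)=f_i(a_i^\top x)$ and $f(z)=\sum_i f_i(z_i)$. The \emph{residual} of $x$ is $w(x)=-\nabla f(Ax)$, so that $\nabla\F(x)=-\frac1nA^\top w(x)$. The dual objective is
\[
\D(\zeta)=-\frac1n\sum_{i=1}^n f_i^*(-\zeta_i)=\frac1n\inf_{z\in\R^n}\big[f(z)+\ip{\zeta}{z}\big].
\]
Let $x^*$ minimize $\PP$, and let $\theta^*=w(x^*)$ be the corresponding dual solution. Fermat's rule $-\nabla\F(x^*)\in\lambda\partial\Omega(x^*)$ gives
\begin{equation}\label{eq:fermat}
\Omega_j^D(A_j^\top\theta^*)\le n\lambda,\ \text{ with equality if }x^*_{\G_j}\ne0,
\qquad\text{and}\qquad
\ip{\nabla\F(x^*)}{x^*}=-\lambda\Omega(x^*).
\end{equation}
Hence, as in \cite{bredies}, the error $e(x)=\PP(x)-\PP(x^*)$ is the sum of two nonnegative terms,
\[
e_\F(x)=\F(x)-\F(x^*)-\ip{\nabla\F(x^*)}{x-x^*},\qquad
e_\Omega(x)=\lambda\Omega(x)+\ip{\nabla\F(x^*)}{x}.
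\]

\subsection{Definitions and Assumptions}

\begin{definition}
The equicorrelation set is $\B^*=\{j:\Omega_j^D(A_j^\top\theta^*)=n\lambda\}$. The margin of a block $j\notin\B^*$ is
\[
\Delta_j=\frac{n\lambda-\Omega_j^D(A_j^\top\theta^*)}{2\omega_j}>0.
\]
\end{definition}

By \eqref{eq:fermat}, $x^*$ is supported on $\B^*$. The next two assumptions hold throughout.

\begin{assumption}\label{as:smooth}
(a) Each $\nabla_{\G_j}F_i$ is $L$-Lipschitz in $x_{\G_j}$ when the other blocks are fixed, and each $\nabla F_i$ is $T$-Lipschitz. (b) The dual $\D$ is $(1/T)$-strongly concave; equivalently, $\nabla f$ is $(T/n)$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:convex}
Each $f_i$ is convex, and $\F$ is $\mu$-strongly convex.
\end{assumption}

They imply $e(x)\ge\frac\mu2\|x-x^*\|^2$, $\mu\le L$ and $\omega_j>0$. Part (b) of Assumption~\ref{as:smooth} is implicit in the screening radius of \cite{bao}, and we use only its second form.

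The identification theorem of \cite{bao} also involves a radius $M$ that bounds the support of $\Omega$. A norm is finite everywhere, and \cite{bao} specifies that the bounded support comes from the Lipschitzing trick of \cite{dunner}. For norms, that trick takes a nonnegative loss and a ball of $\Omega$ whose radius is the initial objective value divided by $\lambda$ \cite[Section 5.2]{dunner}. We state the hypothesis accordingly.

\begin{assumption}[for identification only]\label{as:M}
Each $f_i$ is nonnegative, and the ball $\{u:\|u\|\le M\}$, $M>0$, contains $\{u:\lambda\Omega(u)\le\PP(\hat x_0)\}$, where $\hat x_0$ is the starting point.
\end{assumption}

Such an $M$ always exists, and we do not assume that the iterates stay in the ball. Losses that are bounded below can be shifted to be nonnegative without changing the algorithm. Section~\ref{sec:needed} shows that the theorems fail if Assumption~\ref{as:smooth}(b) is dropped or if $M$ merely bounds the iterates.

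\section{The ADSGD Method}

Let $x$ be supported on $\B$. The \emph{test at $(x,\B)$} \cite{fercoq,ndiaye17} computes
\[
s=\frac{n\lambda}{\max\{n\lambda,\ \max_{l\in\B}\Omega_l^D(A_l^\top w(x))\}},\qquad
\theta=s\,w(x),\qquad r=\sqrt{2T\,(\PP(x)-\D(\theta))},
\]
and discards each $j\in\B$ for which
\begin{equation}\label{eq:test}
\Omega_j^D(A_j^\top\theta)+\omega_j r<n\lambda .
\end{equation}
The scaling $s\in(0,1]$ is written in the normalization of \eqref{eq:fermat}. It ensures that
\begin{equation}\label{eq:feasible}
\tfrac1n|\ip{\theta}{Ay}|\le\lambda\Omega(y)\qquad\text{for every $y$ supported on $\B$.}
\end{equation}

Algorithm~\ref{alg} alternates this test with an inner loop. Mini-batches have a fixed size and are drawn uniformly, with or without replacement. If no block is left, all later iterates are $0$. As in the proof of \cite[Theorem 2]{bao}, a block is \emph{identified at iteration $k$} if it is discarded no later than the test at $\hat x_k$, that is, if it is not in $\B_{k+1}$.

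\begin{algorithm}[ht]
\caption{ADSGD \cite{bao}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\hat x_0$, step size $\eta>0$, loop length $m$, and $\B_0=\{1,\dots,q\}$.
\FOR{$k=1,2,\dots$}
\STATE Let $\B_k$ be the blocks kept by the test at $(\hat x_{k-1},\B_{k-1})$. Put $q_k=|\B_k|$ and $m_k=\lceil mq_k/q\rceil$.
\STATE Let $x_k^0=\tilde x_k$ be $\hat x_{k-1}$ with the discarded blocks set to zero.
\FOR{$t=1,\dots,m_k$}
\STATE Draw a mini-batch $\I$ and, independently, a uniform $j\in\B_k$. Write $x=x_k^{t-1}$.
\STATE $v=\frac1{|\I|}\sum_{i\in\I}\big(\nabla F_i(x)-\nabla F_i(\tilde x_k)\big)+\nabla\F(\tilde x_k)$ \quad(only $v_{\G_j}$ is computed).
\STATE Let $x_k^t$ be $x$ with block $j$ replaced by $\argmin_u\big\{\ip{v_{\G_j}}{u}+\lambda\Omega_j(u)+\frac1{2\eta}\|u-x_{\G_j}\|^2\big\}$.
\ENDFOR
\STATE $\hat x_k=\frac1{m_k}\sum_{t=1}^{m_k}x_k^t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

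\section{Theoretical Analysis}

We treat one screening step and one inner step, and then deduce convergence and identification.

\subsection{Useful Lemmas}

If $h\ge0$ has a $C$-Lipschitz gradient, then $0\le h(z-\nabla h(z)/C)\le h(z)-\|\nabla h(z)\|^2/(2C)$, so
\begin{equation}\label{eq:self}
\|\nabla h(z)\|^2\le2C\,h(z).
\end{equation}
Take $h(z)=f(z)+\ip{\zeta}{z}-n\D(\zeta)$ and $z=Ay$. For all $y\in\R^d$ and $\zeta\in\R^n$, this gives
\begin{equation}\label{eq:fy}
\|w(y)-\zeta\|^2\le2T\big[\F(y)+\tfrac1n\ip{\zeta}{Ay}-\D(\zeta)\big],
\end{equation}
the case $\D(\zeta)=-\infty$ being trivial. This is the refined Fenchel--Young inequality, which Tran et al.\ \cite{ryu} use to build safe balls. We apply it on a whole sublevel set.

\begin{lemma}[Screening]\label{lem:screen}
For every $k\ge1$, we have $\B^*\subseteq\B_k$ and $\PP(\tilde x_k)\le\PP(\hat x_{k-1})$.
\end{lemma}

\begin{proof}
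Consider the test at $(x,\B)=(\hat x_{k-1},\B_{k-1})$, and let $j$ be a block that it discards. Let $K$ be the set of all $y$ supported on $\B$ with $\PP(y)\le\PP(x)$. For $y\in K$, \eqref{eq:fy} and \eqref{eq:feasible} give $\|w(y)-\theta\|^2\le2T(\PP(y)-\D(\theta))\le r^2$. By \eqref{eq:test},
\begin{equation}\label{eq:strict}
\Omega_j^D(\nabla_{\G_j}\F(y))=\tfrac1n\Omega_j^D(A_j^\top w(y))<\lambda\qquad\text{for all }y\in K.
\end{equation}
By induction $\B^*\subseteq\B$, so $x^*\in K$. Then \eqref{eq:strict} shows that $j\notin\B^*$.

Now take $y\in K$ with $y_{\G_j}\neq0$, and let $y(t)$ be $y$ with block $j$ multiplied by $t$. Let $t_0$ minimize $\PP(y(t))$ over $[0,1]$. Then $y(t_0)\in K$, so by \eqref{eq:strict} the derivative at $t_0$ satisfies
\[
\ip{\nabla_{\G_j}\F(y(t_0))}{y_{\G_j}}+\lambda\Omega_j(y_{\G_j})>0 .
\]
This forces $t_0=0$. Thus setting a discarded block to zero maps $K$ into itself. Since $x\in K$, we get $\tilde x_k\in K$.
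\end{proof}

\begin{remark}\label{rem:descent}
Safety is due to \cite{fercoq,ndiaye17}. In \cite{bao} the descent property is inferred from safety, which is not enough. For example, $\PP(x)=(x_1+x_2)^2+\frac14\|x\|^2+\frac14\|x\|_1$ has $x^*=0$, yet $\PP(1,0)>\PP(1,-1)$. Lemma~\ref{lem:screen} shows that the Gap Safe test never makes such a deletion.
\end{remark}

For the inner loop we use the potential $\Phi(x)=e(x)+\frac1{2\eta}\|x-x^*\|^2$.

\begin{lemma}[One inner step]\label{lem:step}
Let $|\I|\ge T/L$, $\eta<1/L$ and $c=2L\eta/(1-L\eta)$. Write $x=x_k^{t-1}$. Conditionally on the past,
\[
q_k\big(\E\,\Phi(x_k^t)-\Phi(x)\big)\le-(1-c)\,e(x)+c\,e(\tilde x_k).
\]
\end{lemma}

\begin{proof}
Let $g=\nabla\F(x)$. Fix $\I$, and let $\bar x$ minimize $\psi(u)=\ip{v}{u}+\lambda\Omega(u)+\frac1{2\eta}\|u-x\|^2$ over vectors supported on $\B_k$. The step copies block $j$ of $\bar x$ into $x$. By Lemma~\ref{lem:screen}, $x^*$ is supported on $\B_k$, so strong convexity of $\psi$ gives $\psi(\bar x)+\frac1{2\eta}\|\bar x-x^*\|^2\le\psi(x^*)$. Therefore
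\begin{align*}
q_k\big(\E_j\Phi(x_k^t)-\Phi(x)\big)
&\le\ip{g}{\bar x-x}+\tfrac L2\|\bar x-x\|^2+\lambda\Omega(\bar x)-\lambda\Omega(x)
+\tfrac{\|\bar x-x^*\|^2-\|x-x^*\|^2}{2\eta}\\
&\le\ip{v}{x^*-x}+\lambda\Omega(x^*)-\lambda\Omega(x)+\ip{g-v}{\bar x-x}-\tfrac{1-L\eta}{2\eta}\|\bar x-x\|^2\\
&\le\ip{v}{x^*-x}+\lambda\Omega(x^*)-\lambda\Omega(x)+\tfrac{\eta}{2(1-L\eta)}\|v-g\|^2 .
\end{align*}
The first line sums the block smoothness bound for $\F$ over $j\in\B_k$ and uses that $\Phi-\F$ is block separable. The second uses the inequality for $\psi$, and the third completes the square.

Since $\E v=g$ and $\F$ is convex, the first three terms of the last line have total expectation at most $-e(x)$. For the fourth, let $h_i(y)=F_i(y)-F_i(x^*)-\ip{\nabla F_i(x^*)}{y-x^*}$. These functions are nonnegative and their average is $e_\F\le e$. The vector $v-g$ is the centered mini-batch mean of $\nabla h_i(x)-\nabla h_i(\tilde x_k)$, so \eqref{eq:self} gives
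\[
\E\|v-g\|^2\le\frac{2}{n|\I|}\sum_{i=1}^n\big(\|\nabla h_i(x)\|^2+\|\nabla h_i(\tilde x_k)\|^2\big)\le4L\big(e(x)+e(\tilde x_k)\big).\qedhere
\]
\end{proof}

\begin{remark}
The tools in Lemma~\ref{lem:step} are known. The potential comes from coordinate descent \cite{nesterov,luxiao}, the variance estimate from \cite{johnson,xiao}, and the treatment of the noise by completing the square from stochastic proximal methods \cite{lan,allenzhu}. Together they replace Lemmas 1--3 of \cite{bao} and most of its Lemma 4.
\end{remark}

\subsection{Strongly Convex Functions}

\subsubsection{Convergence Results}

\begin{theorem}\label{thm:conv}
Let $|\I|\ge T/L$ and $\eta<1/(3L)$. For every $k\ge0$,
\[
\E\,\PP(\hat x_k)-\PP(x^*)\le\rho^k\,[\PP(\hat x_0)-\PP(x^*)],\qquad\text{where}\quad
\rho=\frac{q/(\mu\eta m)+2L\eta}{1-3L\eta}.
\]
For $\eta=1/(16L)$ and $m=65qL/\mu$, we have $\rho=386/845<1/2$.
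\end{theorem}

\begin{proof}
Condition on the first $k-1$ outer iterations. It suffices to show $\E\,e(\hat x_k)\le\rho\,e(\hat x_{k-1})$. If $\B_k$ is empty, then $\hat x_k=0=x^*$. Otherwise, sum Lemma~\ref{lem:step} over $t$:
\[
q_k\E\,\Phi(x_k^{m_k})+(1-c)\sum_{t=0}^{m_k-1}\E\,e(x_k^t)\le q_k\Phi(\tilde x_k)+c\,m_k\,e(\tilde x_k).
\]
Since $0<c<1$, $q_k\Phi\ge e\ge0$ and $e$ is convex, the left side is at least $(1-c)m_k\E\,e(\hat x_k)$. On the right side, strong convexity and $\mu\le L$ give $\Phi\le\frac{1+\mu\eta}{\mu\eta}\,e\le\frac{e}{\mu\eta(1-L\eta)}$. Divide by $(1-c)m_k$, and use $1-c=\frac{1-3L\eta}{1-L\eta}$ and $q_k/m_k\le q/m$. This yields $\E\,e(\hat x_k)\le\rho\,e(\tilde x_k)$. Finally, $e(\tilde x_k)\le e(\hat x_{k-1})$ by Lemma~\ref{lem:screen}.
\end{proof}

\begin{remark}\label{rem:rho}
Theorem 1 of \cite{bao} requires $\eta<1/(4L)$, and its factor is at least $\frac{q/(\mu\eta m)+4L\eta}{1-4L\eta}>\rho$. It therefore follows from Theorem~\ref{thm:conv}.
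\end{remark}

\subsubsection{Explicit Model Identification}

\begin{lemma}[A surviving block forces a large error]\label{lem:survive}
Let Assumption~\ref{as:M} hold and put $R=\sigma_AM/n$. Let $x$ be supported on $\B$, with $\PP(x)\le\PP(\hat x_0)$. If the test at $(x,\B)$ keeps a block $j\notin\B^*$, then $\Delta_j^4\le32\,T^3R^2\,e(x)$.
\end{lemma}

\begin{proof}
Write $w,e,e_\F,e_\Omega$ for the values at $x$, and put $g=\nabla\F(x)$ and $\delta=\|w-\theta^*\|$. For any $y$, the infimum defining $\D(w(y))$ is attained at $Ay$, so $\D(w(y))=\F(y)-\ip{\nabla\F(y)}{y}$. Also $\D(0)\ge0$. Hence \eqref{eq:fy}, with $\zeta=\theta^*$ and with $\zeta=0$, gives the first two of the bounds
\[
\delta^2\le2Te_\F,\qquad \|w\|^2\le2T\F(x),\qquad \|Ax\|\le nR,\qquad \omega_l\PP(x)\le n\lambda R\quad(1\le l\le q).
\]
The last two hold because $\|Au\|\le nR$ whenever $\lambda\Omega(u)\le\PP(x)$. Since $f\ge sf$, we have $\D(\theta)\ge s\D(w)$, which means
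\begin{equation}\label{eq:gap}
\frac{r^2}{2T}\le(1-s)\PP(x)+s\big(\lambda\Omega(x)+\ip{g}{x}\big).
\end{equation}

\emph{Comparison with $\theta^*$.} By \eqref{eq:fermat}, $1-s\le1/s-1\le\delta\max_l\omega_l/(n\lambda)$, so $(1-s)\PP(x)\le R\delta$. Moreover,
$\lambda\Omega(x)+\ip{g}{x}=e_\Omega-\frac1n\ip{w-\theta^*}{Ax}\le e_\Omega+R\delta$.
Thus $r^2\le2T(e_\Omega+2R\delta)$. Since $j$ is kept and $s\le1$, we have $n\lambda\le\Omega_j^D(A_j^\top\theta^*)+\omega_j(\delta+r)$, that is, $2\Delta_j\le\delta+r$. Therefore
\begin{equation}\label{eq:margin}
\Delta_j^2\le\tfrac12(\delta^2+r^2)\le T(e+2R\delta)\le T\big(e+\sqrt{8TR^2e}\big).
\end{equation}

\emph{Comparison with $0$.} Since $j$ is kept, we also have $n\lambda\le\omega_j(\|\theta\|+r)$, so $\PP(x)\le R(\|\theta\|+r)$. By \eqref{eq:feasible}, $s\ip{g}{x}\le\lambda\Omega(x)$, and \eqref{eq:gap} gives
\[
\|\theta\|^2+r^2\le2T\big[s^2\F(x)+(1-s)\F(x)+2\lambda\Omega(x)\big]\le4T\PP(x).
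\]
Hence $\PP(x)^2\le8TR^2\PP(x)$, so $e\le\PP(x)\le8TR^2$. This means $e\le\sqrt{8TR^2e}$, and \eqref{eq:margin} becomes $\Delta_j^2\le2T\sqrt{8TR^2e}$.
\end{proof}

\begin{theorem}\label{thm:ident}
Let Assumption~\ref{as:M} and the conditions of Theorem~\ref{thm:conv} hold, with $\rho<1$. For $\gamma\in(0,1)$ and $j\notin\B^*$, put
\[
\epsilon_j=\frac1{32}\,\frac{\Delta_j^4\,\gamma}{T^3\sigma_A^2M^2\,(\PP(\hat x_0)-\PP(x^*))}\in(0,\infty].
\]
For every integer $k\ge0$ with $k\ge\log_{1/\rho}(1/\epsilon_j)$, ADSGD identifies block $j$ at iteration $k$ with probability at least $1-\gamma/n^2\ge1-\gamma$. It never discards a block of $\B^*$.
\end{theorem}

\begin{proof}
The last claim is in Lemma~\ref{lem:screen}. Let $\beta_j=\Delta_j^4/(32T^3R^2)$ and suppose that $j\in\B_{k+1}$. Then $j$ was kept by the tests at both $\hat x_0$ and $\hat x_k$. Apply Lemma~\ref{lem:survive} at whichever of these two points has the smaller objective. In either case $e(\hat x_k)\ge\beta_j$. By Markov's inequality, Theorem~\ref{thm:conv} and $\rho^k\le\epsilon_j$,
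\[
\Prob(j\in\B_{k+1})\le\frac{\rho^k e(\hat x_0)}{\beta_j}\le\frac{\gamma}{n^2}.\qedhere
\]
\end{proof}

\begin{remark}
The quantities $\Delta_j$ and $\epsilon_j$ are those of \cite[Theorem 2]{bao}, and our $\rho$ is smaller (Remark~\ref{rem:rho}), so that theorem follows. The margin $\Delta_j$ goes back to \cite{ndiaye20}, and the Markov step is the one in \cite{bao}. Since $\B_{k+1}\ne\B^*$ implies $e(\hat x_k)\ge\min_{j\notin\B^*}\beta_j$, the same proof gives $\B_{k+1}=\B^*$ with probability at least $1-\gamma$ once $\rho^k\le\min_{j\notin\B^*}\epsilon_j$.
\end{remark}

\begin{remark}
The gap lemma \cite[Lemma 6]{bao} treats $\theta$ as the unscaled residual, and the version in \cite{ndiaye20} carries a correction term for the scaling. Here the single inequality $f\ge sf$ accounts for it. The comparison with $0$ in Lemma~\ref{lem:survive} serves only to recover the exact form of $\epsilon_j$; inequality \eqref{eq:margin} already gives a linear identification rate.
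\end{remark}

\subsection{Role of the Assumptions}\label{sec:needed}

Two Lasso examples explain our reading of $T$ and $M$. The proofs above do not depend on them. In both, $f_i(z)=\frac12(z-b_i)^2$, $\Omega=\|\cdot\|_1$, $d=q=2$ and $\hat x_0=0$.

\paragraph{The constant $T$.}
Let $A=\frac16I_2$, $b=(3,2)$ and $\lambda=\frac1{12}$, so that $x^*=(12,6)$. The value $T=\frac1{36}$ satisfies part (a) of Assumption~\ref{as:smooth} but not part (b). The first test has $\theta=(1,\frac23)$ and $r=\sqrt{26}/18<\frac13$, so it discards the active second coordinate. Thus part (b) cannot be dropped. The two parts may, however, have different constants: the mini-batch size uses only (a), while the radius and $\epsilon_j$ use only (b).

\paragraph{The constant $M$.}
Let $A$ have rows $(1,0)$, $(0,1)$ and $(0,0)$. Take $b=(2,0,Y)$, $\lambda=\mu=\frac13$, $L=T=3$, full batches, and the parameters at the end of Theorem~\ref{thm:conv}. Then $x^*=(1,0)$ and $\theta^*=(1,0,Y)$. None of $\Delta_2$, $\sigma_A$, $\rho$ and $e(\hat x_0)$ depends on $Y$.

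Every iterate has the form $(\xi,0)$ with $0\le\xi<1$, because an update of the first coordinate multiplies $1-\xi$ by $1-\eta/3$. Up to iteration $k$ we therefore have $1-s=\frac{1-\xi}{2-\xi}\ge\frac12(1-\eta/3)^{km}$. The second coordinate is discarded only if $r<1$, whereas $r\ge\|\theta-\theta^*\|\ge(1-s)Y$. So for any fixed $k$ and large $Y$ it survives with probability one, although $x^*$ and all iterates lie in the unit ball. Hence $M$ cannot be just a bound on these points.

If the third loss is replaced by $f_3(z)=z$, then $r=\infty$ in every test and nothing is ever discarded. So the lower bound on the losses cannot be dropped either.

\section{Conclusion}

We gave a self-contained proof that ADSGD converges linearly and identifies the inactive blocks at a linear rate, with constants at least as good as those stated in \cite{bao}. Lemmas~\ref{lem:screen} and~\ref{lem:survive} do not depend on how the inner loop works. The same argument therefore applies to any solver that contracts the expected objective error on the remaining blocks between two Gap Safe tests.

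\end{document}
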